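\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{\textsc{Deep ReLU Networks Attain the Product Bound on Linear Regions with $O(n\log n)$ Extra Units per Layer}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layer of $m$ ReLUs or leaky ReLUs with $n$ inputs has at most $\sum_{j=0}^n\binom mj$ linear regions, and a deep network has at most the product of these numbers over its layers. Published constructions miss this product by a factor exponential in $n$ at every layer but the last. We prove that the full product is reached once $O(n\log n)$ units are added to each layer, whatever the widths and the depth. For ReLUs this surplus is optimal up to the logarithm. Consequently, at width $m$ and depth $L$, the product bound has relative error $O(Ln^2\log n/m)$. For two inputs and odd widths we also prove a new upper bound, which shows that the relative loss per layer has exact order $1/m$.
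\end{abstract}

\section{Introduction}
A network of rectifier units computes a piecewise linear function, and the largest possible number of linear regions is a basic measure of what an architecture can express~\cite{PMB13,MPCB14}. For one layer this number is known. With $n$ inputs and $m$ ReLUs or leaky ReLUs it equals
\[
\Phi_n(m):=\sum_{j=0}^n\binom mj ,
\]
which Charisopoulos and Maragos~\cite{CM18} derived by counting the upper vertices of a zonotope. Applying the count to each layer in turn gives the \emph{product bound} $\prod_l\Phi_n(m_l)$ for a network of widths $m_1,\dots,m_L$. To come close to it, each layer has to be nearly extremal on nearly all the regions of the earlier layers at once. This paper measures how closely that can be achieved.

There are two contributions.
\begin{enumerate}
\item In Section~\ref{sec:lower} we show that the one-layer count stays sharp at every depth, up to an additive change of width. Adding $O(n\log n)$ units to each layer except the last yields at least $\prod_l\Phi_n(m_l)$ regions (Theorem~\ref{thm:main}), while for ReLUs $n/4$ extra units do not suffice. In particular, at width $m$ the product bound is asymptotically exact whenever $Ln^2\log n=o(m)$.
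\item In Section~\ref{sec:upper} we lower the product bound for two inputs and odd widths. This determines the order of the second term: the maximum is $\exp(-\Theta(\sum_{l<L}1/m_l))\prod_l\Phi_2(m_l)$ (Theorem~\ref{thm:plane}).
\end{enumerate}

\subsection{Notation and terminology}
Vectors are written in bold, $[m]=\{1,\dots,m\}$, $z_+=\max(z,0)$, and $|I|$ is the length of an interval $I$. Throughout, $n\ge2$ and
\[
\sigma(z)=\max(z,\alpha z)=\tfrac{1+\alpha}2\,z+\tfrac{1-\alpha}2\,|z|
\]
for a fixed $0\le\alpha<1$. The case $\alpha=0$ is the ReLU, and the others are leaky ReLUs.

A network has $n$ inputs, $L$ fully connected hidden layers with biases and activation $\sigma$, and one affine output. A \textbf{linear region} is a maximal connected open set on which the output is affine. We write $\Nc^n(m_1,\dots,m_L)$ for the largest number of linear regions with the given widths.

The \textbf{cells} of a list of affine functions are the components left after removing the zero sets of the nonconstant ones. The first layer cuts $\R^n$ into cells, the second cuts each of these into smaller cells, and so on. The final cells are the \textbf{activation regions}. The number of linear regions is at least the number of distinct affine pieces of the output, and at most the number of activation regions. Our lower bounds count the former and our upper bounds count the latter, so the results hold under all three conventions.

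\subsection{Related Work}
The number $\Phi_n(m)$ is the classical cell count for hyperplane arrangements~\cite{Zas75}, applied to rectifier layers in~\cite{PMB13}. The product bound is due to Raghu et al.~\cite{Rag17} and Mont\'ufar~\cite{Mon17}; see~\cite{ZNL18} for a tropical derivation. Serra, Tjandraatmadja and Ramalingam~\cite{STR18} refined it by tracking the loss of rank on regions with few active units, and this approach was developed in~\cite{HvdG19,XCL20,Hin21}. The bound of~\cite{STR18} equals the product bound when all widths are at least $2n$.

Lower bounds rest on the folding principle of Mont\'ufar, Pascanu, Cho and Bengio~\cite{MPCB14}, in which each layer maps many cells onto a common set. We use this principle as well. Folding each coordinate by a sawtooth gives, in the sharpened form of~\cite{STR18},
\[
\Nc^n(m_1,\dots,m_L)\ge\Phi_n(m_L)\prod_{l<L}\bigl(\lfloor m_l/n\rfloor+1\bigr)^n\qquad(m_l\ge3n).
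\]
To our knowledge this is the best published bound for wide networks. It is exact for one input. For $n\ge2$ and large widths it loses a factor of about $n^n/n!$ in each folding layer, so the number of extra units it needs is proportional to the width. Orders of growth are also known for maxout networks~\cite{MRZ22}, general piecewise linear activations~\cite{GEU24} and Kolmogorov--Arnold networks~\cite{SL26}.

Both of our theorems come from counting the cells of one layer that can contain a zero of a map $\R^n\to\R^n$. The number of cells was used as an upper bound in the related problem of counting fixed points of low-rank recurrent networks~\cite{Pal24}.

\section{Background}
\subsection{Elements of discrete geometry and topology}
An arrangement of $m$ hyperplanes in $\R^n$ has at most $\Phi_n(m)$ cells, with equality in general position~\cite{Zas75}. The preactivations of a layer are affine on each activation region of the earlier layers. Hence
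\begin{equation}\label{eq:product}
\Nc^n(m_1,\dots,m_L)\le\prod_{l=1}^L\Phi_n(m_l).
\end{equation}
We use two further classical results.

\medskip\noindent\textbf{Poincar\'e--Miranda theorem}~\cite{Kul97}. Let $\bm f$ be a continuous map from a closed box in $\R^n$ to $\R^n$. Suppose that each $f_k$ is positive on one of the two facets orthogonal to the $k$-th axis and negative on the other. Then $\bm f$ vanishes at an interior point.

The hypothesis survives subtracting a small constant vector. So the image of the open box contains a neighbourhood of $\bm0$.

\medskip\noindent\textbf{Pajor's lemma}~\cite{Paj85}. A family $\mathcal S\subseteq\{+,-\}^m$ shatters at least $|\mathcal S|$ subsets of $[m]$. Here $T$ is \emph{shattered} if every sign pattern on $T$ is the restriction of a member of $\mathcal S$.

\subsection{Divided differences}
For distinct nodes, set $[s_0]f=f(s_0)$ and
\begin{equation}\label{eq:dd}
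[s_0,\dots,s_r]f=\frac{[s_1,\dots,s_r]f-[s_0,\dots,s_{r-1}]f}{s_r-s_0}.
\end{equation}
We recall two standard facts~\cite{deB05}. For smooth $f$, this number equals $f^{(r)}(\zeta)/r!$ for some $\zeta$ between the extreme nodes. Also, multiplying $f$ by $t-s_a$ has the same effect as deleting the node $s_a$. The second fact gives, for affine $\phi$,
\begin{equation}\label{eq:leibniz}
[s_a,\dots,s_b](\phi f)=\frac{\phi(s_b)\,[s_{a+1},\dots,s_b]f-\phi(s_a)\,[s_a,\dots,s_{b-1}]f}{s_b-s_a}.
\end{equation}

Let $s_0<\dots<s_{g+1}$ and $j\in[g]$. A \textbf{peeling} towards $s_j$ deletes $g-1$ nodes one at a time, always from an end of the current list, and leaves $s_{j-1},s_j,s_{j+1}$.

\begin{lem}\label{lem:peel}
Let $\phi_1,\dots,\phi_{g-1}$ be affine and nonnegative on $I=[s_0,s_{g+1}]$. Take any peeling towards $s_j$, and let $z_k$ be the end node opposite to the one deleted at step $k$. Then
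\[
(-1)^{g-j}\,|I|^g\,[s_0,\dots,s_{g+1}]\Bigl(|t-s_j|\prod_k\phi_k(t)\Bigr)\ \ge\ 2\prod_k\phi_k(z_k).
\]
\end{lem}
\begin{proof}
Remove the factors $\phi_1,\dots,\phi_{g-1}$ in turn by~\eqref{eq:leibniz}. This leaves divided differences of $|t-s_j|$ on three consecutive nodes. They vanish unless the middle node is $s_j$, in which case the value is $2/(s_{j+1}-s_{j-1})$. So the result is a sum over the peelings towards $s_j$. Each of them deletes $g-j$ nodes on the right, so each term is $(-1)^{g-j}$ times a nonnegative number. That number is $2\prod_k\phi_k(z_k)$ divided by $g$ lengths, none larger than $|I|$.
\end{proof}

\section{Attaining the Product Bound}\label{sec:lower}
\subsection{From zeros to linear regions}
\begin{defn}
A \textbf{layer map} of width $m$ is a map $\R^n\to\R^n$ of the form
\[
\bm F(\bm x)=\bm a_0+\sum_{i=1}^m\bm a_i\,\sigma(h_i(\bm x)),
\]
with $\bm a_i\in\R^n$ and $h_i$ affine. A zero of $\bm F$ is \textbf{regular} if it lies in a cell of $h_1,\dots,h_m$ on which the Jacobian of $\bm F$ is invertible.
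\end{defn}
A cell contains at most one regular zero. We need the folding principle of~\cite{MPCB14} in the following form.

\begin{prop}\label{prop:fold}
Suppose that for each $l<L$ some layer map $\bm F_l$ of width $m_l$ has $Z_l$ regular zeros, and let $m_L>n$. Then $\Nc^n(m_1,\dots,m_L)\ge Z_1\cdots Z_{L-1}\,\Phi_n(m_L)$.
\end{prop}
\begin{proof}
Suppose that a map $\bm G$ sends each of $Z$ disjoint open sets affinely and bijectively onto a ball $B$ about $\bm 0$. Rescale the argument of $\bm F_l$ so that its regular zeros lie in $B$. Then $\bm F_l\circ\bm G$ has the same property, with $ZZ_l$ sets and a smaller ball. Starting from the identity, we obtain $\bm G=\bm F_{L-1}\circ\dots\circ\bm F_1$ with $Z_1\cdots Z_{L-1}$ invertible affine branches $\bm G_\gamma$ onto a ball $B$. The branches are distinct, because their zeros are.

Choose $h_1,\dots,h_{m_L}$ in general position so that all $\Phi_n(m_L)$ cells meet $B$. As $\Phi_n(m_L)<2^{m_L}$, we can orient them so that some $h_j$ is positive on each cell. These conditions are open. The function $\sum_jw_j\,\sigma(h_j\circ\bm G)$ is computed by a network of the given widths, since consecutive affine maps merge. For each branch $\gamma$ and cell $D$ it has the affine piece
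\[
\sum_jw_j\,d_j(D)\,h_j\circ\bm G_\gamma ,
\]
where $d_j(D)\in\{1,\alpha\}$ is the slope of $\sigma$ on $h_j(D)$.

Suppose that the pieces for $(\gamma,D)$ and $(\gamma',D')$ agree identically in the parameters $w_j,h_j$. Then $d_j(D)\,h\circ\bm G_\gamma=d_j(D')\,h\circ\bm G_{\gamma'}$ for every $j$ and every affine $h$. Taking $h=1$ gives $D=D'$, and taking $j$ with $d_j(D)=1$ gives $\gamma=\gamma'$. The pieces depend polynomially on the parameters, so for a generic choice they are all distinct.
\end{proof}

\subsection{A layer with a zero in almost every cell}
Put
\[
\kappa_n=\lceil3400\,n\log_2n\rceil ;
\]
the constant has not been optimized. Fix $m\ge0$. We construct a layer map of width $m+\kappa_n$ with at least $\Phi_n(m)$ regular zeros.

The preactivations are the values of a monic polynomial of degree $n$ at fixed nodes, which is the classical cyclic arrangement. Placing the roots in $n$ gaps between nodes selects a cell. We arrange that moving any one root across its gap changes the sign of a suitable coordinate of $\bm F$. The difficulty is that the other roots disturb this coordinate. A dyadic hierarchy of scales makes the disturbance negligible for nearly all choices of gaps.

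\subsubsection{The construction}
Let $\lambda=\lceil3\log_2n\rceil$. The \textbf{level} $v(e)$ of an integer $e\ge1$ is the exponent of $2$ in $e$. Divide the positive integers into consecutive \textbf{groups} $G_1,G_2,\dots$ of sizes
\[
g_e=\begin{cases}2&\text{if }v(e)\le\lambda\quad(\text{a \textbf{short} group}),\\ n&\text{if }v(e)>\lambda\quad(\text{a \textbf{long} group}).\end{cases}
\]
Keep the first $M$ groups, where $M$ is maximal subject to $N:=g_1+\dots+g_M\le m+\kappa_n-2$. Then
\begin{equation}\label{eq:N}
N\ge m+\kappa_n-n-1,\qquad N-1\ge M .
\end{equation}

For a small parameter $\theta>0$, define scales and weights by
\[
\eps_v=\theta^{(8n)^{-v}},\qquad\rho_v=\prod_{0\le a<v}\eps_a^{1/2}\qquad(v\ge0).
\]
Thus $\eps_0<\eps_1<\dots<1$ and $\eps_v=\eps_{v+1}^{8n}$. For all $b,v\ge0$ we have
\begin{equation}\label{eq:scale}
\rho_b\,\eps_b\le\rho_v\,\eps_{\min(b,v)}^{1/4}.
\end{equation}
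Indeed, if $b>v$ then $\rho_b\le\rho_v\eps_v^{1/2}$. If $b\le v$ then $\rho_v\ge\rho_b\eps_b^{3/4}$, because $\frac12\sum_{j\ge0}(8n)^{-j}\le\frac34$.

Define nodes $0=t_0<t_1<\dots<t_{N+1}$ by
\[
t_{i+1}-t_i=\begin{cases}\eps_{v(e)}&\text{if $i$ and $i+1$ lie in the same group $G_e$},\\ \eps_0&\text{otherwise.}\end{cases}
\]
We take $\theta$ small enough that all nodes lie in $[0,1]$. In this subsection, implied constants may depend on $n,m,\alpha$, but not on $\theta$.

For $e\in[M]$, let $s_1<\dots<s_{g_e}$ be the nodes indexed by $G_e$, and let $s_0,s_{g_e+1}$ be the two neighbouring nodes. Let $I_e=[s_0,s_{g_e+1}]$, with midpoint $\tau_e$. Then $\eps_{v(e)}\le|I_e|\le(n+1)\eps_{v(e)}$. Define
\[
D_ef=(-1)^{\max G_e}\,|I_e|^{g_e}\,[s_0,\dots,s_{g_e+1}]f .
\]
Identify $\bm x\in\R^n$ with the polynomial $p_{\bm x}(t)=t^n+x_1t^{n-1}+\dots+x_n$, and set
\begin{equation}\label{eq:F}
\bm F(\bm x)=\sum_{e=1}^M\rho_{v(e)}\,D_e(\sigma\circ p_{\bm x})\,\bigl(1,\tau_e,\dots,\tau_e^{n-1}\bigr)^\top .
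\end{equation}
This is a layer map with the $N+2$ preactivations $h_i(\bm x)=p_{\bm x}(t_i)$. Any remaining units get zero weights. Pairing~\eqref{eq:F} with the coefficient vector of a polynomial $Q$ of degree less than $n$ gives
\begin{equation}\label{eq:pair}
\langle Q,\bm F(\bm x)\rangle=\sum_{e=1}^M\rho_{v(e)}\,D_e(\sigma\circ p_{\bm x})\,Q(\tau_e).
\end{equation}

\begin{lem}\label{lem:size}
\textup{(i)} If $f$ is $\Lambda$-Lipschitz on $I_e$, then $D_ef=O(\Lambda)$.

\textup{(ii)} If $p$ is monic of degree $n$ with all roots in $[0,1]$, then $D_ep=0$ for a long group and $D_ep=O(\eps_{v(e)}^2)$ for a short one.
\end{lem}
\begin{proof}
(i) The divided differences of order one are at most $\Lambda$ in absolute value. Each of the $g_e$ further stages of~\eqref{eq:dd} divides by the span of at least three consecutive nodes. Such a span contains two nodes of the group, so it is at least $\eps_{v(e)}$.

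(ii) For a long group the order $n+1$ exceeds the degree. For a short group, $|D_ep|=|I_e|^2|p'''(\zeta)|/6$ with $\zeta\in[0,1]$.
\end{proof}

\subsubsection{The sign at a node}
The \textbf{gaps} are the intervals $J_c=[t_c,t_{c+1}]$ for $c\in[N-1]$. A gap $J_c$ \textbf{touches} $G_e$ if $c\in G_e$ or $c+1\in G_e$. In that case $J_c\subseteq I_e$, and otherwise $J_c$ misses the interior of $I_e$. An index is \textbf{deep} if it lies in a long group and is not among the first two or last two indices of that group.

\begin{defn}\label{def:safe}
Given a list $\Cc$ of gaps, let $E$ be the set of all $e$ such that a gap in $\Cc$ touches $G_e$, and put $u=\max(\{\lambda\}\cup\{v(e):e\in E\})$. An index $i\in G_e$ is \textbf{safe} for $\Cc$ if at least one of the following holds:
\begin{itemize}
\item[\textup{(A)}] $|e-e'|>2^{\min(v(e),u)+1}$ for all $e'\in E$;
\item[\textup{(B)}] $i$ is deep and $u=\lambda$.
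\end{itemize}
A gap $J_c$ is safe for $\Cc$ if both $c$ and $c+1$ are.
\end{defn}
Either condition implies $e\notin E$. Both are preserved when gaps are removed from $\Cc$.

\begin{lem}\label{lem:sign}
The following holds for all sufficiently small $\theta$. Let $i$ be safe for a list $\Cc$ of $n-1$ gaps, and put $Q(t)=\prod_{J_c\in\Cc}(t-t_c)$. Suppose that
\[
p_{\bm x}(t)=(t-t_i)\prod_{J_c\in\Cc}(t-r_c),\qquad r_c\in J_c .
\]
Then $(-1)^i\,Q(t_i)\,\langle Q,\bm F(\bm x)\rangle>0$.
\end{lem}
\begin{proof}
Let $i\in G_e$, and write $p=p_{\bm x}$, $v=v(e)$, $\mu=\min(v,u)$ and $\delta=\eps_{\mu+1}$. We show that the term of index $e$ dominates~\eqref{eq:pair}.

\emph{The other terms.} Let $f\ne e$. If $f\in E$, then $D_f(\sigma\circ p)=O(1)$ by Lemma~\ref{lem:size}(i), and $Q(\tau_f)=O(\eps_{v(f)})$ because $Q$ has a root in $I_f$. If $f\notin E$, then $p$ has no root in the interior of $I_f$. So $\sigma\circ p$ equals $p$ or $\alpha p$ on $I_f$, and Lemma~\ref{lem:size}(ii) applies. In all cases, either the term vanishes, or $v(f)\le u$ and the term is $O(\rho_{v(f)}\eps_{v(f)})$. By~\eqref{eq:scale}, these terms add up to
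\begin{equation}\label{eq:noise}
O(\rho_v\,\eps_\mu^{1/4})=O(\rho_v\,\delta^{2n}).
\end{equation}

\emph{The factor $Q(\tau_e)$.} Under (A), some multiple of $2^{\mu+1}$ lies strictly between $e$ and any given $e'\in E$. The nodes of that group span a length of at least $\delta$. Hence every gap of $\Cc$ is at distance at least $\delta$ from $I_e$. Under (B), we have $\mu=\lambda<v$, so $|I_e|\ge\eps_v\ge\delta$. In both cases $Q$ has no root in the interior of $I_e$. Therefore $Q(\tau_e)$ and $Q(t_i)$ have the same nonzero sign, and
\begin{equation}\label{eq:Q}
|Q(\tau_e)|\ge(\delta/2)^{n-1}.
\end{equation}

\emph{The factor $D_e(\sigma\circ p)$.} On $I_e$ we have $|p(t)|=|t-t_i|\,q(t)$, where $q(t)=\prod_c|t-r_c|$ is a product of $n-1$ nonnegative affine functions. Write $t_i=s_j$, so that $g_e-j=\max G_e-i$. We claim that
\begin{equation}\label{eq:signal}
(-1)^iD_e|p|\ge2\delta^{n-1}-O(\delta^{8n}).
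\end{equation}
There are three cases.
\begin{itemize}
\item The group is long and (A) holds. Each factor of $q$ is at least $\delta$ on $I_e$, so Lemma~\ref{lem:peel} gives~\eqref{eq:signal} with any peeling.

\item The group is long and (B) holds. Then $3\le j\le n-2$, so there are at least four roots $r_c$. Two of them lie on the same side of $I_e$, say the left; the other case is symmetric. Use their factors first, deleting $s_0$ and $s_1$. These two factors are evaluated at $s_{n+1}$, where they are at least $|I_e|$. Next make all deletions on the right, and then the remaining deletions on the left. The corresponding factors are evaluated at $s_2$ and $s_{j+1}$ respectively. Both nodes are at distance at least $\eps_v\ge\delta$ from the ends of $I_e$. Lemma~\ref{lem:peel} again gives~\eqref{eq:signal}.

\item The group is short. Then (A) holds and $\mu=v$, so $\eps_v=\delta^{8n}$. The function $|t-t_i|(q(t)-q(t_i))$ is $O(\eps_v)$-Lipschitz on $I_e$, so it contributes $O(\delta^{8n})$ by Lemma~\ref{lem:size}(i). To the remaining function $|t-t_i|\,q(t_i)$, apply Lemma~\ref{lem:peel} with $g=2$ and the constant factor $\phi_1=q(t_i)\ge\delta^{n-1}$.
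\end{itemize}
Now $\sigma\circ p=\frac{1+\alpha}2p+\frac{1-\alpha}2|p|$, and $D_ep=O(\delta^{8n})$ by Lemma~\ref{lem:size}(ii). By~\eqref{eq:Q} and~\eqref{eq:signal}, for small $\theta$ the term of index $e$ has the sign of $(-1)^iQ(t_i)$ and absolute value $\Omega(\rho_v\delta^{2n-2})$. This exceeds~\eqref{eq:noise}, since $\delta\to0$ as $\theta\to0$. The estimates are uniform in the roots and there are finitely many pairs $(i,\Cc)$, so one $\theta$ serves for all.
\end{proof}

Fix such a $\theta$. Call an $n$-tuple of gaps \textbf{admissible} if each entry is safe for the list of the other entries. The entries are then distinct.

\begin{lem}\label{lem:zero}
If $(J_{c_1},\dots,J_{c_n})$ is admissible, then $\bm F$ has a regular zero in the cell on which the sequence $p_{\bm x}(t_0),\dots,p_{\bm x}(t_{N+1})$ changes sign exactly at these gaps.
\end{lem}
\begin{proof}
For $\bm r\in J_{c_1}\times\dots\times J_{c_n}$, let $\bm x(\bm r)$ correspond to $\prod_k(t-r_k)$. The polynomials $Q_k(t)=\prod_{k'\ne k}(t-t_{c_{k'}})$ form a basis of the polynomials of degree less than $n$. By safety, $Q_k$ has no root in $J_{c_k}$. So Lemma~\ref{lem:sign} shows that $\langle Q_k,\bm F(\bm x(\bm r))\rangle$ has strictly opposite signs on the facets $r_k=t_{c_k}$ and $r_k=t_{c_k+1}$.

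By the Poincar\'e--Miranda theorem, $\bm F(\bm x(\bm r))$ covers a neighbourhood of $\bm0$ as $\bm r$ ranges over the open box. All these points $\bm x(\bm r)$ lie in the stated cell. The map $\bm F$ is affine there, so it is invertible and has a zero in the cell.
\end{proof}

\subsubsection{Counting the zeros}
\begin{prop}\label{prop:zeros}
The layer map~\eqref{eq:F}, of width $m+\kappa_n$, has at least $\Phi_n(m)$ regular zeros.
\end{prop}
\begin{proof}
Draw $2n$ gaps independently and uniformly. Call a draw \emph{bad} if it is not safe for the list of the other $2n-1$ draws.

Condition on those other draws, and let $E$ and $u$ be as in Definition~\ref{def:safe}, so that $|E|\le4n$. If $e$ violates (A), then for some $\mu\in\{0,\dots,u\}$ it is a multiple of $2^\mu$ within distance $2^{\mu+1}$ of an element of $E$. For each $\mu$ and each element of $E$ there are at most five such multiples. So at most $20n(u+1)$ groups violate (A). Each contains at most four unsafe indices if $u=\lambda$, and at most $n$ in any case.

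At most $(n+1)M2^{-s}$ gaps touch a group of level $s$. By~\eqref{eq:N},
\[
\Pr(u=s)\le2n(n+1)2^{-s}\le3n^22^{-s}\qquad(s>\lambda).
\]
Since $\sum_{s>\lambda}(s+1)2^{-s}=(\lambda+3)2^{-\lambda}$ and $2^\lambda\ge n^3$, the expected number of unsafe indices is at most
\[
80n(\lambda+1)+60n^4(\lambda+3)2^{-\lambda}\le140n(\lambda+2)\le840\,n\log_2n .
\]
Each index belongs to at most two gaps. So a given draw is bad with probability at most $A/(N-1)$, where $A=1680\,n\log_2n$. Note that $N-1-2A\ge m+n$, by~\eqref{eq:N} and the choice of $\kappa_n$.

Let $Y$ be the number of bad draws, so that $\mathbb EY\le2nA/(N-1)$. Given $Y$, the set of bad positions is uniformly distributed, by symmetry. If $Y\le n$, it avoids the first $n$ positions with probability
\[
\prod_{j=0}^{n-1}\Bigl(1-\frac Y{2n-j}\Bigr)\ge\Bigl(1-\frac Yn\Bigr)^n .
\]
When it does, the first $n$ draws are admissible, because removing gaps preserves safety. By Jensen's inequality,
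\[
\Pr(\text{the first $n$ draws are admissible})\ge\mathbb E\Bigl(1-\frac Yn\Bigr)_+^n\ge\Bigl(1-\frac{2A}{N-1}\Bigr)^n .
\]
Hence there are at least $(N-1-2A)^n\ge(m+n)^n$ admissible tuples. Different sets of gaps give different cells. By Lemma~\ref{lem:zero}, the number of regular zeros is at least $(m+n)^n/n!\ge\binom{m+n}n\ge\Phi_n(m)$.
\end{proof}

\subsection{On the number of linear regions of deep networks}
\begin{thrm}\label{thm:main}
Let $n\ge2$, $L\ge1$, $m_1,\dots,m_{L-1}\ge1$ and $m_L>n$. For ReLU and leaky ReLU networks, with $\kappa_n=\lceil3400\,n\log_2n\rceil$,
\[
\Nc^n(m_1,\dots,m_L)\ \le\ \prod_{l=1}^L\sum_{j=0}^n\binom{m_l}j\ \le\ \Nc^n(m_1+\kappa_n,\dots,m_{L-1}+\kappa_n,m_L).
\]
For ReLU networks, $\kappa_n$ cannot be replaced by any integer $0\le k\le n/4$, even if all widths are required to be at least $n$.
\end{thrm}
\begin{proof}
The first inequality is~\eqref{eq:product}. The second follows from Propositions~\ref{prop:fold} and~\ref{prop:zeros}.

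For the last claim we use the rank argument of~\cite{STR18}. Take $L=2$ and $m_1=n$, and let $m_2\to\infty$. In a first layer of $n+k$ ReLUs, a cell with fewer than $n$ active units is cut into only $O(m_2^{n-1})$ regions. The number of other cells is at most
\[
\sum_{j\le k}\binom{n+k}j\le4^k\Bigl(\frac54\Bigr)^{n+k}\le\Bigl(\frac{5^{5/4}}4\Bigr)^n<2^n=\Phi_n(n).
\]
Hence $\Nc^n(n+k,m_2)<\Phi_n(n)\Phi_n(m_2)$ for large $m_2$.
\end{proof}

For $L=1$ the two inequalities give the sharp one-layer count of~\cite{CM18}. For an architecture with prescribed widths, the theorem takes the following form.

\begin{corl}\label{cor:ratio}
If $m_L>n$ and $m_l>n\kappa_n$ for all $l<L$, then
\[
\prod_{l<L}\Bigl(1-\frac{n\kappa_n}{m_l}\Bigr)\le\frac{\Nc^n(m_1,\dots,m_L)}{\prod_l\Phi_n(m_l)}\le1 .
\]
In particular, the ratio tends to $1$ whenever $n^2\log n\sum_{l<L}1/m_l\to0$. Both $n$ and $L$ may grow with the widths.
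\end{corl}
\begin{proof}
A uniformly random subset of $[m]$ of size at most $n$ contains a given element with probability at most $n/m$. A union bound over $\kappa_n$ elements gives
\begin{equation}\label{eq:ratio}
\Phi_n(m-\kappa_n)\ge(1-n\kappa_n/m)\,\Phi_n(m).
\end{equation}
Apply Theorem~\ref{thm:main} with $m_l-\kappa_n$ in place of $m_l$ for $l<L$.
\end{proof}

\section{Upper Bounds for Two Inputs}\label{sec:upper}
For fixed $n$, Corollary~\ref{cor:ratio} loses a fraction $O(1/m)$ per layer. With one input nothing needs to be lost~\cite{STR18}. We now show that with two inputs a loss of order $1/m$ does occur.

\subsection{Cells without a zero}
\begin{prop}\label{prop:vacant}
Let $n=2$ and let $m\ge3$ be odd. A layer map of width $m$ has at most $\Phi_2(m)-(m-3)/94$ regular zeros.
\end{prop}
\begin{proof}
We prove this for every map $\bm F=\bm A+\sum_i\bm a_i(h_i)_+$ with $\bm A$ affine, which includes the layer maps. A term with constant $h_i$ can be absorbed into $\bm A$ and replaced by one with $h_i=1$ and $\bm a_i=\bm0$. Regular zeros then persist under small changes of the parameters. So we may assume that the $m$ lines are in general position, that no two $\bm a_i$ are parallel, and that $\bm F$ is invertible on each cell.

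Call a cell \emph{occupied} if it contains a zero, and \emph{vacant} otherwise. Let $K$ be the number of vacant cells. Write $ij$ for the vertex where lines $i$ and $j$ meet. A vertex is \emph{full} if its four cells are occupied, and \emph{broken} if at least two of them are vacant.

Choose $\bm\xi\ne\bm0$ so that the line $\R\bm\xi$ has $(m+1)/2$ of the vectors $\bm a_i$ strictly on one side and $(m-1)/2$ strictly on the other. Rotating a line through a half-turn shows that this is possible. \emph{Mark} the vertex $ij$ if $\bm a_i$ and $\bm a_j$ lie on opposite sides, that is, if $\cone(\bm a_i,\bm a_j)$ contains $\bm\xi$ or $-\bm\xi$. There are $(m^2-1)/4$ marked vertices. We count the incidences between cells and full marked vertices in two ways.

\medskip\emph{Step 1: coordinates attached to a cell.} Fix a cell $C$. Replacing $h_i$ by $-h_i$ changes $\bm A$ but not $\bm a_i$, so we may assume that every $h_i$ is negative on $C$. Use $\bm y=-\bm A(\bm x)$ as the coordinate in the plane. If the cell separated from $C$ by exactly the lines in $U$ is occupied, its zero $\bm y_U$ satisfies
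\[
\bm y_U=\sum_{i\in U}h_i(\bm y_U)\,\bm a_i ,
\]
with positive coefficients. This has two consequences.

(a) Suppose that $C$ and its neighbour across an edge on line $i$ are occupied. Then $\bm0\in C$ and $\bm y_{\{i\}}=t\bm a_i$ with $t=h_i(t\bm a_i)>0$. So the ray $\R_+\bm a_i$ leaves $C$ at an interior point $\bm b_i$ of that edge. The Jacobian determinants of $\bm F$ on the two cells have opposite signs, since their ratio is $1-\nabla h_i^\top\bm a_i=h_i(\bm0)/t<0$.

(b) Suppose that $ij$ is a vertex of $C$ whose other three cells are occupied. The polygonal path through $\bm y_{\{i\}},\bm y_{\{i,j\}},\bm y_{\{j\}}$ meets every ray of $\cone(\bm a_i,\bm a_j)$. So each such ray has a point where $h_i$ or $h_j$ is positive and all other $h_k$ are negative.

\medskip\emph{Step 2: at most $16K$ marked vertices are not full.} Choose a point in each vacant cell. At each broken vertex, join the points of two of its vacant cells by segments through the vertex. This draws a planar multigraph on $K$ nodes. Its multiplicities are at most two, because two cells share at most two vertices. Hence there are at most $6K$ broken vertices.

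Every other vertex that is not full has exactly one vacant cell $C$, so (b) applies to it. Suppose that six such vertices of the same $C$ have $\bm\xi$ in their cones. Among them are three, no two of which lie on a common line. By (b) they give three points on $\R_+\bm\xi$, and some $h_i$ is positive at the middle point and negative at the other two. This is impossible. The same holds for $-\bm\xi$, so each vacant cell accounts for at most ten such marked vertices.

\medskip\emph{Step 3: a cell has at most two full marked vertices.} Let $ij$ be a full vertex of $C$. By (b), every ray of $\cone(\bm a_i,\bm a_j)$ leaves $C$ through its edge on line $i$ or its edge on line $j$. By (a), the cone therefore consists of the rays through the part of $\partial C$ running from $\bm b_i$ via the vertex to $\bm b_j$. For different full vertices these parts do not overlap, so the cones have disjoint interiors. Each of $\bm\xi$ and $-\bm\xi$ lies in at most one of them.

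\medskip\emph{Step 4: unbounded cells.} Number the lines cyclically by slope. The $2m$ unbounded cells form $m$ opposite pairs, where the cells $C,C'$ of pair $i$ have their unbounded edges on lines $i$ and $i+1$. Call pair $i$ \emph{typical} if line $i$ has no broken vertex and all cells of pairs $i-1,i,i+1$ are occupied. At most $12K+3K$ pairs are not typical. We claim that the cells of a typical pair have at most two full marked vertices in total.

Around each vertex of line $i$ at least three cells are occupied, and these are connected through edges. Consecutive vertices share an occupied cell. So $C$ and $C'$ are joined by a chain of occupied cells in which consecutive cells share an edge. All $m$ lines separate $C$ from $C'$, and $m$ is odd, so the chain has an odd number of steps. By (a), the Jacobian determinants on $C$ and $C'$ have opposite signs.

Traverse $\partial C$ from $\bm b_i$ to $\bm b_{i+1}$. This path contains all the parts of $\partial C$ from Step~3. Along it, the direction of $-\bm F$ turns monotonically from $\bm a_i$ to $\bm a_{i+1}$, through less than a full turn. The same is true for $C'$. The two traversals have the same orientation in the input plane, because a half-turn exchanges the directions of the unbounded edges. As the determinants have opposite signs, $-\bm F$ turns in opposite senses in the two cases, and so it sweeps complementary arcs of directions. Each of $\pm\bm\xi$ lies in only one of these arcs. With Step~3, this proves the claim.

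\medskip\emph{Step 5: the count.} Each vertex belongs to four cells, and there are $\binom{m-1}2$ bounded cells. Steps 2--4 give
\[
4\Bigl(\frac{m^2-1}4-16K\Bigr)\le2\binom{m-1}2+2m+2\cdot15K ,
\]
which simplifies to $m-3\le94K$.
\end{proof}

\subsection{The order of the second term}
\begin{thrm}\label{thm:plane}
There is an absolute constant $c$ with the following property. If $m_1,\dots,m_{L-1}\ge5$ are odd and $m_L\ge3$, then
\[
\exp\Bigl(-c\sum_{l<L}\frac1{m_l}\Bigr)\le\frac{\Nc^2(m_1,\dots,m_L)}{\prod_l\Phi_2(m_l)}\le\exp\Bigl(-\frac1{750}\sum_{l<L}\frac1{m_l}\Bigr).
\]
\end{thrm}
\begin{proof}
For $m\ge4\kappa_2$, Proposition~\ref{prop:zeros} and~\eqref{eq:ratio} give a layer map of width $m$ with at least $e^{-4\kappa_2/m}\Phi_2(m)$ regular zeros. For the finitely many smaller widths, use the map with coordinates $\sigma(x_k)-1$, which has one regular zero, and enlarge $c$. Proposition~\ref{prop:fold} gives the lower bound.

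For the upper bound, first consider two layers of widths $m$ and $m'$, with $m\ge5$ odd and $m'\ge3$. Let $C$ be a cell of the first layer. Apply Pajor's lemma to the strict sign patterns taken on $C$ by the second-layer preactivations that are nonconstant there. It shows that $C$ is cut into at most as many cells as there are shattered sets $T\subseteq[m']$.

If $T$ is shattered, the preactivations indexed by $T$ map $C$ onto a convex set that meets every open orthant of $\R^T$. This set contains a neighbourhood of $\bm0$, so $|T|\le2$. If $|T|=2$, these preactivations form a layer map with a regular zero in $C$. Summing over $C$ and applying Proposition~\ref{prop:vacant} to each pair $T$, we find at most
\[
\Phi_2(m)\Phi_2(m')-\frac{m-3}{94}\binom{m'}2\le\Bigl(1-\frac1{375\,m}\Bigr)\Phi_2(m)\Phi_2(m')
\]
activation regions. Here we used $(m-3)/\Phi_2(m)\ge5/(8m)$ and $\binom{m'}2/\Phi_2(m')\ge3/7$.

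This estimate applies to layers $l$ and $l+1$ inside each activation region of the earlier layers. Group the layers into pairs $(l,l+1)$ with $l$ odd, and bound an unpaired layer by $\Phi_2$. Do the same with $l$ even. The geometric mean of the two resulting bounds gives the claim.
\end{proof}

At these widths the upper bound of~\cite{STR18} is the product bound, so Theorem~\ref{thm:plane} improves it for every $L\ge2$. The theorem also locates the depth at which the product bound stops being asymptotically exact.

\begin{corl}
Consider two inputs and $L=L(m)$ layers of a common odd width $m\to\infty$. Then $\Nc^2(m,\dots,m)\sim\Phi_2(m)^L$ if and only if $L=o(m)$.
\end{corl}
\begin{proof}
By Theorem~\ref{thm:plane}, the ratio of the two sides is $\exp(-\Theta((L-1)/m))$.
\end{proof}

\section{Conclusion}
The count $\sum_{j\le n}\binom mj$ for one ReLU or leaky ReLU layer can be realized in all layers of a deep network at once, at a cost of $O(n\log n)$ units per layer. The cost does not depend on width or depth. For two inputs and odd widths, the resulting relative loss of order $1/m$ per layer is unavoidable.

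Three questions remain open. We do not know whether the factor $\log n$ is needed. We have not shown that the order $1/m$ is optimal for even widths or for $n\ge3$. Finally, the construction does not address the larger product bound for maxout units of rank three or more.

\begin{thebibliography}{99}
\bibitem{deB05} C.~de Boor. Divided differences. \emph{Surveys in Approximation Theory}, 1:46--69, 2005.
\bibitem{CM18} V.~Charisopoulos and P.~Maragos. A tropical approach to neural networks with piecewise linear activations. arXiv:1805.08749, 2018.
\bibitem{GEU24} A.~Goujon, A.~Etemadi and M.~Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615, 2022.
\bibitem{Hin21} P.~Hinz. Using activation histograms to bound the number of affine regions in ReLU feed-forward neural networks. arXiv:2103.17174, 2021.
\bibitem{HvdG19} P.~Hinz and S.~van de Geer. A framework for the construction of upper bounds on the number of affine linear regions of ReLU feed-forward neural networks. arXiv:1806.01918, 2018.
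\bibitem{Kul97} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104:545--550, 1997.
\bibitem{Mon17} G.~Mont\'ufar. Notes on the number of linear regions of deep neural networks. In \emph{SampTA}, 2017.
\bibitem{MPCB14} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NIPS}, 2014.
\bibitem{MRZ22} G.~Mont\'ufar, Y.~Ren and L.~Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. \emph{SIAM Journal on Applied Algebra and Geometry}, 6, 2022.
\bibitem{Paj85} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{Pal24} M.~Pals, A.~E.~Sa\u{g}tekin, F.~Pei, M.~Gloeckler and J.~H.~Macke. Inferring stochastic low-rank recurrent neural networks from neural data. arXiv:2406.16749, 2024.
\bibitem{PMB13} R.~Pascanu, G.~Mont\'ufar and Y.~Bengio. On the number of response regions of deep feed forward networks with piece-wise linear activations. arXiv:1312.6098, 2013.
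\bibitem{Rag17} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.
\bibitem{STR18} T.~Serra, C.~Tjandraatmadja and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018.
\bibitem{SL26} Y.~Su and Y.~Liu. Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov--Arnold networks. arXiv:2611.07973, 2026.
\bibitem{XCL20} Y.~Xie, G.~Chen and Q.~Li. A general computational framework to measure the expressiveness of complex networks using a tighter upper bound of linear regions. arXiv:2012.04428, 2020.
\bibitem{Zas75} T.~Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the American Mathematical Society}, 154, 1975.
\bibitem{ZNL18} L.~Zhang, G.~Naitzat and L.-H.~Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018.
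\end{thebibliography}

\end{document}
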